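# Sparse Classification: The Exact Accuracy of the Cardinality-Constrained Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many true features are selected by exact sparse logistic regression and exact sparse SVM on Gaussian data. With $k$ true features among $p$ and $n\sim\delta k\log(p/k)$ samples, the fraction recovered concentrates on the minimizers of an explicit function on $[0,1]$. This holds for all $k\to\infty$ with $k=o(p)$, at every fixed noise level and ridge penalty. The formula gives a sharp recovery threshold, and it shows that the shape of the transition depends on the loss. Under strong regularization, logistic regression jumps from recovering nothing to recovering almost everything, while SVM passes through a phase of partial recovery. With noiseless labels and weak regularization, both jump. For the logistic loss we also find the sharp threshold for perfect support recovery. With noiseless labels, it tends to the counting bound $\log_2\binom pk$ as the penalty vanishes.

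## 1. Introduction

Given observations $(x_i,y_i)\in\mathbb R^p\times\{-1,1\}$, the exact sparse classifier is

$$
\hat w\in\operatorname*{argmin}_{\|w\|_0\le k}F_n(w),\qquad F_n(w)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top w)+\frac\lambda2\|w\|^2, \tag{1}
$$

where $\ell$ is the logistic loss $\log(1+e^{-t})$ or the hinge loss $(1-t)_+$. Bertsimas, Pauphilet and Van Parys (2017) solve large instances of this problem by outer approximation. Their parameter $\gamma$ equals $1/(\lambda n)$. They measure the *accuracy* $A(\hat w)$, the number of true features selected, and report that it rises smoothly with $n$. They contrast this with the sharp transition seen in sparse regression (Bertsimas and Van Parys 2020, Gamarnik and Zadik 2017).

Their theory concerns a different estimator, which minimizes the number of misclassifications over binary weights. We ask about the estimator that their algorithm computes. What is its accuracy curve, and does the smoothness survive in the large-scale limit?

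Sharp results are known for procedures that use the true likelihood. Scarlett and Cevher (2017) derive information-theoretic limits for one-bit measurements. The Bayes estimator has an all-or-nothing transition in sparse regression (Reeves, Xu and Zadik 2019), in generalized linear models (Luneau, Barbier and Macris 2020), and in noiseless discrete channels (Niles-Weed and Zadik 2021). These results do not describe (1), which has real weights, a surrogate loss and a penalty.

For best subset classification itself, Dedieu, Hazimeh and Mazumder (2021) bound the estimation error, and Roy, Tewari and Zhu (2023) give sufficient conditions for selection in generalized linear models. Mazumdar and Sangwan (2025) obtain the order of the sample complexity using a linear estimator. None of these gives the accuracy curve of (1) or the constant in its threshold.

The difficulty is to quantify how much the best false features can lower a nonlinear loss. Fan and Zhou (2016) do so when the improvement is small. When $n$ is of order $k\log(p/k)$, the improvement is of order one. We bound it by counting supports and match the bound with a greedy construction. The construction extends the encoder of Venkataramanan, Sarkar and Tatikonda (2014) from squared error to classification losses, using the control representation of Boué and Dupuis (1998). Stochastic control has also been used to describe dense projections of Gaussian data (Montanari and Zhou 2024).

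**Contributions.**

1. We compute the limiting optimal value of (1) and characterize its limiting accuracy (Theorem 1). This gives a sharp threshold $\delta^\star k\log(p/k)$ for recovering all but $o(k)$ true features (Theorem 2).
2. We prove that both sharp and gradual transitions occur (Theorems 3 and 4, summarized in Table 1). On the same data and with the same penalty, the two losses can behave differently.
3. For the logistic loss, we find the sharp threshold for perfect recovery when $k=p^{\theta+o(1)}$ with $\theta<1$ (Theorem 5). With noiseless labels it comes arbitrarily close to the information-theoretic limit (Corollary 1).

**Table 1.** Shape of the transition. The noise level $\sigma$ is defined in Section 2.1.

| Regime | Logistic loss | Hinge loss |
|---|---|---|
| $\sigma=0$, small $\lambda$ | Jump, $\delta^\star\to1/\log2$ | Jump, $\delta^\star\to1/\log2$ |
| Any $\sigma$, large $\lambda$ | Jump, $\delta^\star\to\pi(1+\sigma^2)$ | Gradual rise |
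| $\lambda\le1/2$, large $\sigma$ | Not settled here | Phase of partial recovery |

**Structure.** Section 2 presents the limiting formula, and Section 3 draws its consequences for support recovery. The longer proofs are in the appendices.

**Notation.** We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail. The variables $G,G'$ are standard normal and independent of everything else. The norm $\|\cdot\|$ is Euclidean or spectral. "W.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n,p,k$.

## 2. Variational Framework

In this section we introduce a scalar problem, establish its basic properties, and state how it governs (1).

### 2.1. Notation and assumptions

The observations are independent, with

$$
x\sim\mathcal N(0,I_p),\qquad y=\operatorname{sign}(x^\top w^\star+\varepsilon),\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }x.
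$$

The vector $w^\star$ has entries $\pm1/\sqrt k$ on a set $S^\star$ of size $k$ and vanishes elsewhere. Thus $A(w)=|\operatorname{supp}w\cap S^\star|$. As in the theory of Bertsimas et al. (2017), $k$ is known and there is no intercept.

**Assumption 1.** The parameters $\sigma\ge0$ and $\lambda>0$ are fixed, $k\to\infty$, $p/k\to\infty$, and $n/(k\log(p/k))\to\delta\in(0,\infty)$.

In particular, $k=o(n)$. Write $\xi=yx$. Then $\xi=Uw^\star+Z$, where $Z$ is standard Gaussian on the orthogonal complement of $w^\star$ and independent of $U$. The margin $U$ has density $f(t)=2\varphi(t)\Phi(t/\sigma)$, which is half-normal if $\sigma=0$. Put

$$
\mu=\mathbb EU=\sqrt{\frac{2}{\pi(1+\sigma^2)}},\qquad U_\rho=\sqrt\rho\,U+\sqrt{1-\rho}\,G\quad(0\le\rho\le1).
$$

For a unit vector $v$ with $v^\top w^\star=q$, the variable $v^\top\xi$ has density $2\varphi(t)\Phi(qt/\sqrt{1+\sigma^2-q^2})$. Its absolute value is therefore half-normal, and it increases stochastically with $q$. For $q=\sqrt\rho$ it has the law of $U_\rho$. Moreover, for $a,b\ge0$ and $s=\sqrt{a^2+b^2}>0$,

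$$
aU_\rho+bG'\overset d=sU_{a^2\rho/s^2},\qquad \bar\Phi(t)\le\mathbb P(U_\rho>t)\le2\bar\Phi(t)\quad(t\ge0). \tag{2}
$$

Let $I(\rho)$ be the relative entropy of $U_\rho$ with respect to $\mathcal N(0,1)$. By the density formula, it equals $\log2-H(y\mid x^\top v)$ for $q=\sqrt\rho$. The Gaussian logarithmic Sobolev inequality (Gross 1975) implies that the map $W\mapsto\sqrt t\,W+\sqrt{1-t}\,G'$ multiplies this relative entropy by at most $t$. Hence

$$
I(\rho)/\rho\ \text{ is nondecreasing on }(0,1]. \tag{3}
$$

The population objective $\mathbb EF_n$ is $\lambda$-strongly convex. By Jensen's inequality its minimizer has the form $rw^\star$, and $r>0$ because $\ell'(0)\mu<0$. We denote its minimum by $\Psi^\star$, so that

$$
\Psi^\star=\mathbb E\ell(rU)+\lambda r^2/2,\qquad \lambda r=-\mathbb E[U\ell'(rU)]. \tag{4}
$$

### 2.2. A scalar problem and its control form

For $b\ge0$ and $\beta>0$, define the softened loss

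$$
\ell_{b,\beta}(t)=-\frac1\beta\log\mathbb E\,e^{-\beta\ell(t+bG')}.
$$

Like $\ell$, it is nonnegative, nonincreasing and 1-Lipschitz. For $R\ge0$, set

$$
\begin{aligned}
D(\rho,R,a,b)&=\sup_{\beta>0}\Big\{\mathbb E\ell_{b,\beta}(aU_\rho)-\frac R\beta\Big\},\\
\Psi(\rho,R)&=\min_{a,b\ge0}\Big\{D(\rho,R,a,b)+\frac\lambda2(a^2+b^2)\Big\}.
\end{aligned}\tag{5}
$$

Let $B$ be a Brownian motion independent of $(U,G)$. A *drift* is a square-integrable process $(u_t)_{t\le1}$, progressively measurable for the filtration generated by $(U,G)$ and $B$. Its *cost* is $\mathcal C(u)=\frac12\mathbb E\int_0^1u_t^2\,dt$. The next lemma is a constrained form of the Boué–Dupuis formula, with its standard proof.

**Lemma 1.** *We have*

$$
D(\rho,R,a,b)=\min_{\mathcal C(u)\le R}\ \mathbb E\,\ell\Big(aU_\rho+bB_1+b\int_0^1u_t\,dt\Big). \tag{6}
$$

*The expression maximized in (5) is concave in $1/\beta$.*

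*Proof.* The function $V(t,x)=\ell_{b\sqrt{1-t},\beta}(x)$ satisfies, for $b>0$ and $t<1$,

$$
V_t+\tfrac12b^2V_{xx}=\tfrac12\beta b^2V_x^2. \tag{7}
$$

Let $M_t=aU_\rho+bB_t+b\int_0^tu$. Itô's formula gives

$$
\mathbb E\ell(M_1)+\frac{\mathcal C(u)}\beta=\mathbb E\ell_{b,\beta}(aU_\rho)+\frac1{2\beta}\mathbb E\int_0^1\big(u_t+\beta bV_x(t,M_t)\big)^2dt.
$$

The feedback $u_t=-\beta bV_x(t,M_t)$ is bounded and locally Lipschitz for $t<1$, so it defines a drift. Thus $\mathbb E\ell_{b,\beta}(aU_\rho)=\min_u\{\mathbb E\ell(M_1)+\mathcal C(u)/\beta\}$, which is also clear for $b=0$. This proves concavity.

The problem in (6) is convex, and its minimum is attained by weak compactness. For $R>0$, Slater's condition holds and Lagrangian duality gives (6). For $R=0$, use Jensen's inequality and let $\beta\downarrow0$. ∎

**Lemma 2.**

(a) *$D$ and $\Psi$ are continuous, $D$ is convex in $(a,b)$, and $\Psi(1,0)=\Psi^\star$.*

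(b) *$\Psi(\rho,R)$ decreases strictly in $R$ and tends to $0$ as $R\to\infty$.*

(c) *$\Psi(\rho,R)\ge\Psi^\star+\lambda r^2(1-\rho)/2-R/\lambda$.*

(d) *$\Psi(\rho,R)\ge\Psi(0,R+I(\rho))$. For $\rho=0$, the minimum in (5) is attained with $a=0$.*

*Proof.* (a) Write $u=\sqrt R\,v$ in (6), with $\mathcal C(v)\le1$. Continuity follows because $\ell$ is Lipschitz and only $a^2+b^2\le2/\lambda$ matters. For convexity, use $bu$ as the variable. The objective is then jointly convex, and the constraint $\mathcal C(bu)^{1/2}\le b\sqrt R$ is a convex cone. The last claim is Jensen's inequality.

(b) Let $(a,b,u)$ be optimal for $R$, and let $R'>R$. If $b=0$, increase $b$ and use the constant drift $\sqrt{2R'}$. The right derivative of the objective is $\sqrt{2R'}\,\mathbb E\ell'(aU_\rho)<0$.

If $b>0$, choose $\eta>0$ with $\mathcal C(u+\eta)\le R'$, and multiply $(a,b)$ by $1-\epsilon$. By convexity of $\ell$, the new objective is at most

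$$
(1-\epsilon)\Psi(\rho,R)+\epsilon\,\ell\big((1-\epsilon)b\eta/\epsilon\big).
$$

This is below $\Psi(\rho,R)$ for small $\epsilon$, since $\ell(+\infty)=0<\Psi(\rho,R)$. For the limit, take $a=0$, $b=R^{-1/4}$ and $u=\sqrt{2R}$.

(c) By (6), $D\ge\mathbb E\ell(aU_\rho)-b\sqrt{2R}$. The quantity $\mathbb E\ell(aU_\rho)+\lambda a^2/2$ is the population objective at a point whose distance from $rw^\star$ is at least $r\sqrt{1-\rho}$. Apply strong convexity and minimize over $b$.

(d) The Gibbs inequality states that $\mathbb Eg(U_\rho)\ge-\log\mathbb Ee^{-g(G)}-I(\rho)$. Taking $g(t)=\beta\ell_{b,\beta}(at)$ gives

$$
\mathbb E\ell_{b,\beta}(aU_\rho)\ge\ell_{\sqrt{a^2+b^2},\beta}(0)-I(\rho)/\beta.
$$

Both claims follow, since $I(0)=0$. ∎

### 2.3. Intuition and statement on the limiting accuracy

Consider a classifier with $\rho k$ true features, and let $a$ and $b$ be the norms of its true and false parts. The true part provides at best the margin $aU_\rho$. There are about $e^{nR}$ choices of false features, with $R=(1-\rho)/\delta$. A typical choice only adds the noise $bB_1$. The best choice also steers the margins, and the next theorem says that it steers them exactly as well as the best drift of cost $R$. Define

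$$
\psi_\delta(\rho)=\Psi\Big(\rho,\frac{1-\rho}\delta\Big),\qquad\mathcal M_\delta=\operatorname*{argmin}_{0\le\rho\le1}\psi_\delta(\rho).
$$

**Theorem 1.** *Under Assumption 1, for either loss and any minimizer $\hat w$ of (1),*

$$
F_n(\hat w)\to\min_{0\le\rho\le1}\psi_\delta(\rho)\qquad\text{and}\qquad\operatorname{dist}\big(A(\hat w)/k,\ \mathcal M_\delta\big)\to0
$$

*in probability.*

The proof is in Appendix A.

## 3. Support Recovery: Smooth and Sharp Transitions

By Theorem 1, the limiting behavior of the accuracy can be read from the deterministic sets $\mathcal M_\delta$. Theorems 2–4 are proved in Appendix B, and Theorem 5 in Appendix C.

### 3.1. Location of the transition

For $\rho<1$, Lemma 2 gives a unique $J(\rho)>0$ with $\Psi(\rho,J(\rho))=\Psi^\star$. This is the cost at which a support of accuracy $\rho k$ ties with the truth. Put

$$
\delta^\star=\sup_{0\le\rho<1}\frac{1-\rho}{J(\rho)}.
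$$

We also need the constants

$$
\nu^2=\mathbb E\ell'(rU)^2,\qquad h=\lambda+\mathbb E\ell''(rU),\qquad\kappa=\frac\nu{rh}.
$$

For the hinge loss, $\mathbb E\ell''(rU)$ means the density of $rU$ at $1$. The measure $(tf(t)+f'(t))\,dt$ is $\mu$ times the law $\mathcal N(0,\sigma^2/(1+\sigma^2))$, where $f'$ is a distributional derivative if $\sigma=0$. So (4) and integration by parts give $rh=-\mu\,\mathbb E\ell'(r\sigma G/\sqrt{1+\sigma^2})$. Consequently,

$$
\kappa^2_{\rm logistic}=\frac4{\mu^2}\,\mathbb E\frac1{(1+e^{rU})^2},\qquad
\kappa^2_{\rm hinge}=\frac{\mathbb P(U<1/r)}{\mu^2\,\Phi\big(\sqrt{1+\sigma^{-2}}/r\big)^2}. \tag{8}
$$

**Theorem 2.** *For either loss, $\max\{1/I(1),2\kappa^2\}\le\delta^\star<\infty$. Moreover:*

(a) *If $\delta>\delta^\star$, then $\mathcal M_\delta=\{1\}$. If $\delta<\delta^\star$, then $1\notin\mathcal M_\delta$.*

(b) *If $\delta<1/I(1)$, then $\mathcal M_\delta=\{0\}$. If $\delta>2/\mu^2=\pi(1+\sigma^2)$, then $0\notin\mathcal M_\delta$.*

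Above $\delta^\star$ the estimator therefore misses $o(k)$ true features. Below $\delta^\star$ it misses a positive fraction.

### 3.2. Shape of the transition

We call the transition *all-or-nothing* if $\mathcal M_\delta=\{0\}$ for every $\delta<\delta^\star$.

**Theorem 3.**

(a) *Let $\sigma=0$. For either loss, the transition is all-or-nothing for all sufficiently small $\lambda$, and $\delta^\star\to1/\log2$ as $\lambda\to0$.*

(b) *Fix $\sigma\ge0$. For the logistic loss, the transition is all-or-nothing for all sufficiently large $\lambda$, and $\delta^\star\to2/\mu^2$ as $\lambda\to\infty$.*

The analogue of the all-or-nothing claim in (b) fails for SVM.

**Theorem 4.** *Let $\ell$ be the hinge loss.*

(a) *Fix $\sigma\ge0$. There is $C=C(\sigma)$ such that the following holds for all sufficiently large $\lambda$ and every $\rho_0\in[0,1]$. If*

$$
\frac1\delta=\frac{\mu^2}2+\exp\Big(-\frac{\lambda^2}{2\mu^2}+\lambda(1-\rho_0)\Big), \tag{9}
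$$

*then every point of $\mathcal M_\delta$ is within $C\log\lambda/\lambda$ of $\rho_0$.*

(b) *Fix $0<\lambda\le1/2$. For all sufficiently large $\sigma$, the interval $(2/\mu^2,2\kappa^2)$ is nonempty, and $\mathcal M_\delta\subset(0,1)$ throughout it.*

In part (a), the accuracy passes through every level, up to the stated resolution, as $\delta$ crosses an interval of positive length. Part (b) shows that partial recovery also occurs for small $\lambda$.

### 3.3. Perfect recovery

**Theorem 5.** *Let $\ell$ be the logistic loss. Under Assumption 1, suppose that $\log k/\log p\to\theta\in[0,1)$, and put*

$$
\delta^{\rm ex}=\max\Big\{\delta^\star,\ 2\kappa^2\,\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big\}.
$$

*Then $\mathbb P(\operatorname{supp}\hat w=S^\star)$ tends to $1$ if $\delta>\delta^{\rm ex}$, and to $0$ if $\delta<\delta^{\rm ex}$.*

The second term compares the weakest true feature with the strongest false one. Its dependence on $\theta$ is familiar from linear models (Genovese et al. 2012).

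**Corollary 1.** *In Theorem 5, let $\sigma=0$ and $\delta>1/\log2$. For every sufficiently small fixed $\lambda$, we have $\operatorname{supp}\hat w=S^\star$ w.h.p.*

*Proof.* As $\lambda\to0$, we have $\Psi^\star\to0$, so $r\to\infty$ by (4) and $\kappa\to0$ by (8). Theorem 3(a) then gives $\delta^{\rm ex}\to1/\log2$. ∎

### 3.4. Discussion

Corollary 1 is optimal among all procedures. Given the design, $n$ labels take at most $2^n$ values. A uniformly random support is therefore found with probability at most $2^n/\binom pk$, which tends to zero if $\delta<1/\log2$. For comparison, the sufficient condition of Bertsimas et al. (2017) for their binary estimator reads $n>C(2+k\sigma^2)k\log(p-k)$ in our normalization.

Theorem 3 also quantifies the statistical cost of regularization. Bertsimas et al. (2017) observe that stronger regularization speeds up their algorithm. For noiseless logistic regression, moving from very weak to very strong regularization multiplies $\delta^\star$ by $\pi\log2\approx2.18$.

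Theorem 4 confirms that the smooth transition they report for sparse SVM can persist in the limit. However, the interval in (9) is exponentially narrow in $\lambda^2$. We do not claim that it explains the width of their curves at $k=30$, where finite-size effects may dominate.

## 4. Conclusion

We have reduced the limiting accuracy of exact sparse classification to a scalar problem and derived sharp recovery thresholds from it. Whether the transition is smooth or sharp depends on the loss and the penalty, and is not decided by the labels being binary. Our proof of the perfect recovery threshold needs a smooth loss, so that threshold remains open for SVM. We also leave open whether logistic regression is all-or-nothing for every $(\lambda,\sigma)$, and how correlated features change the formula.

## Appendix A. Proof of Theorem 1

Let $X$ and $\Xi$ have rows $x_i^\top$ and $\xi_i^\top$. The columns of $\Xi$ outside $S^\star$ are independent standard Gaussian vectors, independent of the columns in $S^\star$.

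An $m_1\times m_2$ standard Gaussian matrix has norm at most $\sqrt{m_1}+\sqrt{m_2}+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001). Since $\binom p{2k}=e^{O(n)}$, w.h.p.

$$
\|\Xi d\|=\|Xd\|\le C\sqrt n\,\|d\|\qquad\text{whenever }\|d\|_0\le2k. \tag{10}
$$

### A.1. Lower bound

Fix $\eta\in(0,1)$. Since $F_n(\hat w)\le\ell(0)\le1$, we have $\|\hat w\|\le\sqrt{2/\lambda}$.

For each $T\subseteq S^\star$, put $\rho=|T|/k$, $m=k-|T|$ and $R=(1-\rho)/\delta$. Take $\eta$-nets of the balls of radius $\sqrt{2/\lambda}$ in $\mathbb R^T$ and in $\mathbb R^m$. Over all $T$, there are $e^{O(k)}=e^{o(n)}$ pairs $(w',w'')$ of net points. The number of sets of $m$ false features on which $w''$ can be placed is

$$
\binom{p-k}m\le e^{m\log(p/k)+k}=e^{nR+o(n)},
$$

uniformly in $m$. For each pair, put $a=\|w'\|$ and $b=\|w''\|$. Choose $\beta$ that attains the supremum defining $D(\rho,R+\eta,a,b)$ to within $\eta$.

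By Cauchy–Schwarz, $w'^\top w^\star\le a\sqrt\rho$. Stochastic monotonicity then gives $\mathbb E\ell_{b,\beta}(\xi^\top w')\ge\mathbb E\ell_{b,\beta}(aU_\rho)$. Also $|\ell_{b,\beta}(\xi^\top w')-\ell_{b,\beta}(0)|\le|x^\top w'|$, so these variables are uniformly sub-Gaussian. A union bound over the pairs shows that w.h.p., for all of them,

$$
\frac1n\sum_i\ell_{b,\beta}(\xi_i^\top w')\ge\mathbb E\ell_{b,\beta}(aU_\rho)-\eta. \tag{11}
$$

Let $w$ consist of $w'$ and one placement of $w''$. Conditionally on the columns in $S^\star$, the mean of $\exp(-\beta\sum_i\ell(\xi_i^\top w))$ is $\exp(-\beta\sum_i\ell_{b,\beta}(\xi_i^\top w'))$. By Markov's inequality,

$$
\frac1n\sum_i\ell(\xi_i^\top w)\ge\frac1n\sum_i\ell_{b,\beta}(\xi_i^\top w')-\frac{R+\eta}\beta \tag{12}
$$

fails with probability at most $e^{-n(R+\eta)}$. Thus (12) holds w.h.p. for all pairs and all placements.

Together, (11) and (12) give $F_n(w)\ge\Psi(\rho,R+\eta)-2\eta$ at every net point. By (10), rounding to the net changes $F_n$ by at most $C\eta$. Since $\eta$ is arbitrary and $\Psi$ is uniformly continuous on compact sets,

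$$
F_n(\hat w)\ge\psi_\delta\big(A(\hat w)/k\big)-o_{\mathbb P}(1). \tag{13}
$$

### A.2. Upper bound

Fix $\rho\in(0,1)$ and $\eta>0$. Step processes are dense among drifts, and $\Psi$ is continuous. We can therefore choose $a,b$ and a drift $u$ with the following properties:

- The expected loss in (6), plus $\lambda(a^2+b^2)/2$, is at most $\psi_\delta(\rho)+\eta$.
- For some integer $L$, the drift on $((j-1)/L,j/L]$ equals a function $u^{(j)}$ of $(U,G,(B_t)_{t\le(j-1)/L})$.
- The costs $R_j=\mathbb E(u^{(j)})^2/(2L)$ are positive, and $\sum_jR_j\le(1-\rho)/\delta$.

We build a feasible vector whose margins imitate this controlled process.

*True part.* Choose $T\subset S^\star$ of size $\lfloor\rho k\rfloor$, and let $v=w^\star_T/\|w^\star_T\|$. Write $v=\sqrt{\rho_k}\,w^\star+\sqrt{1-\rho_k}\,v^\perp$, where $v^\perp$ is a unit vector orthogonal to $w^\star$ and $\rho_k\to\rho$. The pairs $(U_i,G_i)=(\xi_i^\top w^\star,\xi_i^\top v^\perp)$ are independent copies of $(U,G)$. The true part of our vector is $av$.

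*False part.* Divide the false columns into $L$ groups of size $\lfloor(p-k)/L\rfloor$. We process the groups in turn, while constructing independent Brownian paths $B^1,\dots,B^n$.

Before stage $j$, the paths are known up to time $(j-1)/L$. Let $\mathbf u\in\mathbb R^n$ list the corresponding values of $u^{(j)}$, and let $e=\mathbf u/\|\mathbf u\|$ (any unit vector if $\mathbf u=0$). In group $j$, select the $k_j=\lfloor\delta R_jk\rfloor$ columns with the largest inner products with $e$. Let $Y_j$ be their sum divided by $\sqrt{k_j}$.

Conditionally on the past, these inner products are independent standard normals. The mean of the largest $k_j$ is $(1+o_{\mathbb P}(1))\sqrt{2\log(p/k)}$. With the law of large numbers for $\|\mathbf u\|^2$, this gives

$$
e^\top Y_j=(1+o_{\mathbb P}(1))\sqrt{2nR_j}=(1+o_{\mathbb P}(1))\|\mathbf u\|/\sqrt L .
$$

The selection is independent of the components orthogonal to $e$. Hence, with a fresh standard normal $g$, the vector $W_j=(I-ee^\top)Y_j+ge$ is standard Gaussian and independent of the past. Moreover,

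$$
\|Y_j-W_j-\mathbf u/\sqrt L\|=o_{\mathbb P}(\sqrt n). \tag{14}
$$

Extend the paths by the increments $W_j/\sqrt L$, filling in with independent Brownian bridges.

Give each column selected at stage $j$ the weight $b/\sqrt{Lk_j}$. The resulting vector $w$ has squared norm $a^2+b^2$ and at most $\rho k+\sum_jk_j\le k$ nonzero entries. By (14), $\Xi w$ is within $o_{\mathbb P}(\sqrt n)$ of a vector of independent copies of $aU_\rho+bB_1+b\int_0^1u$. Since $\ell$ is Lipschitz,

$$
F_n(\hat w)\le F_n(w)\le\psi_\delta(\rho)+\eta+o_{\mathbb P}(1).
$$

By continuity of $\psi_\delta$, we get $F_n(\hat w)\le\min\psi_\delta+o_{\mathbb P}(1)$. Together with (13) and compactness of $[0,1]$, this proves both claims. ∎

## Appendix B. Analysis of the Scalar Problem

Since $\ell(bG')\ge\ell(0)$ with probability at least $1/2$, we have, for all $b$,

$$
\beta\,\ell_{b,\beta}(0)\ge\log\frac2{1+e^{-\beta\ell(0)}}. \tag{15}
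$$

In particular, if $R<\log2$, then $D(0,R,0,b)$ has a positive lower bound that depends only on $R$ and the loss.

### B.1. Proof of Theorem 2

For $\rho<1$, Lemma 2(b) shows that $\psi_\delta(\rho)-\psi_\delta(1)$ has the sign of $J(\rho)-(1-\rho)/\delta$. This proves (a). Lemma 2(c) gives $J(\rho)\ge\lambda^2r^2(1-\rho)/2$, so $\delta^\star<\infty$. By Lemma 2(b) and (d),

$$
I(\rho)<\rho/\delta\quad\Longrightarrow\quad\psi_\delta(\rho)>\psi_\delta(0). \tag{16}
$$

With (3), this proves the first half of (b), and hence $\delta^\star\ge1/I(1)$. The two remaining claims follow by perturbing the endpoints.

*The endpoint $\rho=1$.* As $\epsilon\downarrow0$,

$$
\mathbb E\ell(rU_{1-\epsilon})=\mathbb E\ell(rU)+\tfrac12r^2h\epsilon+o(\epsilon).
$$

Indeed, multiplying $U$ by $\sqrt{1-\epsilon}$ contributes $\lambda r^2\epsilon/2$ by (4), and the Gaussian noise contributes $r^2\mathbb E\ell''(rU)\epsilon/2$. For the hinge loss, this uses that $f$ is bounded and is continuous at $1/r$.

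Take $\rho=1-\epsilon$, $a=r\sqrt\rho$ and $b=r\sqrt\epsilon$. Without drift the margin has the law of $rU_{\rho^2}$, so the objective is $\Psi^\star+r^2h\epsilon+o(\epsilon)$. The time-independent drift

$$
u=-\sqrt{2\epsilon/\delta}\ \frac{\ell'(aU_\rho)}{(\mathbb E\ell'(aU_\rho)^2)^{1/2}}
$$

has cost $\epsilon/\delta$. By dominated convergence, it lowers the objective by $r\nu\sqrt{2/\delta}\,\epsilon+o(\epsilon)$. Thus $1\notin\mathcal M_\delta$ when $\delta<2\kappa^2$, and $\delta^\star\ge2\kappa^2$.

*The endpoint $\rho=0$.* Let $\delta>2/\mu^2$, so that $1/\delta<\log2$. Let $(0,b)$ attain $\psi_\delta(0)$. We have $b>0$, because $\psi_\delta(0)<\Psi(0,0)=\ell(0)$.

The function $Q_0(\beta)=\ell_{b,\beta}(0)-1/(\delta\beta)$ tends to $-\infty$ at $0$ and to $0$ at infinity. By (15), it is positive somewhere. It is analytic and concave in $1/\beta$, so it has a unique maximizer $\beta^\star$.

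For $q>0$ and small $t$, take $\rho=q^2t$ and replace $(0,b)$ by $(b\sqrt t,b\sqrt{1-t})$. The penalty is unchanged, and $Q_0$ becomes

$$
Q_t(\beta)=\mathbb EV(t,b\sqrt t\,U_\rho)-\frac{1-\rho}{\delta\beta}.
$$

Put $z(\beta)=-\beta bV_x(0,0)>0$. Since $\mathbb EU_\rho=\mu\sqrt\rho$ and $\mathbb EU_\rho^2=1$, Taylor's formula and (7) give, locally uniformly in $\beta$,

$$
Q_t(\beta)=Q_0(\beta)+\frac t\beta\Big(\frac{z(\beta)^2}2-\mu qz(\beta)+\frac{q^2}\delta\Big)+o(t).
$$

For $q=z(\beta^\star)/\mu$, the bracket at $\beta^\star$ equals $q^2(1/\delta-\mu^2/2)<0$. By concavity, the maximizers of $Q_t$ tend to $\beta^\star$. Hence $\sup Q_t<\sup Q_0$ for small $t$, and $0\notin\mathcal M_\delta$. ∎

### B.2. Proof of Theorem 3(a)

Here $U$ is half-normal, $\mu=\sqrt{2/\pi}$, $I(1)=\log2$, and $\Psi^\star\to0$ as $\lambda\to0$. Lemma 2(d) at $(\rho,R)=(1,0)$ gives $J(0)\le\log2$. By (15), it follows that $J(0)\to\log2$.

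We claim that there is $\rho_1<1$, independent of $\lambda$, such that for all small $\lambda$,

$$
J(\rho)\ge1-\rho\qquad(\rho_1\le\rho<1). \tag{17}
$$

Put $\epsilon=1-\rho$, and consider any $a,b$ and any drift of cost at most $\epsilon$. We must show that the objective is at least $\Psi^\star$. Let $s=\sqrt{a^2+b^2}$ and $M=aU_\rho+bB_1$.

If $s\le200$, the loss is at least $\mathbb E\ell(200|G|)-200\sqrt{2\epsilon}$. For $\rho_1$ close to $1$, this exceeds a positive constant, and hence exceeds $\Psi^\star$ for small $\lambda$.

Suppose $s>200$. By (2), $M\overset d=sU_{1-z^2}$, where $z^2=(a^2\epsilon+b^2)/s^2$. Note that $z^2\ge\epsilon$ and $b\le sz$. Both losses satisfy $\ell(-t)-\ell(t)\ge t$ for $t\ge0$. Since $|M|\overset d=sU$,

$$
\mathbb E\ell(M)+\frac{\lambda s^2}2\ge\Psi^\star+\frac{\mathbb E|M|-\mathbb EM}2\ge\Psi^\star+\frac{\mu sz^2}4.
$$

Next, $\mathbb P(M<0)=\arcsin(z)/\pi\le z$. The density of $M$ is at most $1/s$, and $\int_0^\infty\ell'^2\le1$. Therefore $\mathbb E\ell'(M)^2\le z+1/s$. By convexity and Cauchy–Schwarz, the drift lowers the loss by at most

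$$
b\sqrt{2\epsilon(z+1/s)}\le sz^2\sqrt{2\sqrt\epsilon+2/s}.
$$

This is less than $\mu sz^2/4$ when $\sqrt\epsilon\le1/200$, which proves (17).

The binary entropy of $q$ is at least $2\log2\cdot\min(q,1-q)$. Hence $I(\rho)\le(1-\frac2\pi\arccos\sqrt\rho)\log2$, and $I(\rho_1)/\rho_1<\log2$ for $\rho_1$ close to $1$. By (3), for small $\lambda$,

$$
I(\rho)<\rho J(0)\qquad(0<\rho\le\rho_1). \tag{18}
$$

Lemma 2(d) implies $J(\rho)\ge J(0)-I(\rho)$. Together with (17) and (18), this gives $J(\rho)\ge(1-\rho)J(0)$ for all $\rho<1$. Thus $\delta^\star=1/J(0)\to1/\log2$.

Finally, let $1\le\delta<\delta^\star$. By (16) and (18), no minimizer lies in $(0,\rho_1]$. For $\rho>\rho_1$, (17) gives $\psi_\delta(\rho)\ge\Psi^\star>\psi_\delta(0)$. The case $\delta<1$ is covered by Theorem 2(b). ∎

### B.3. Proof of Theorem 3(b)

Put $\epsilon=1/\lambda$ and

$$
\ell^\epsilon(t)=\int_0^t\ell'(\epsilon v)\,dv=-\frac t2+\frac{\epsilon t^2}8+O(\epsilon^3t^4).
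$$

In (5), substitute $a=\epsilon\sqrt\rho\,\bar a$, $b=\epsilon\sqrt{1-\rho}\,\bar b$ and $\beta=\tau/\epsilon$. After subtracting $\log2$ and dividing by $\epsilon$, the objective becomes

$$
\mathcal L=-\frac1\tau\mathbb E\log\mathbb E_{G'}e^{-\tau\ell^\epsilon(N)}-\frac{1-\rho}{\delta\tau}+\frac{\rho\bar a^2+(1-\rho)\bar b^2}2,
$$

where $N=\bar a\rho U+\bar a\sqrt{\rho(1-\rho)}\,G+\bar b\sqrt{1-\rho}\,G'$.

The function $\ell^\epsilon(t)$ is 1-Lipschitz in $t$ and smooth in $(\epsilon,t)$, with polynomially bounded derivatives. By the heat equation, the Gaussian averages above are smooth in their variances, up to variance zero. So $\mathcal L$ is smooth in all its variables, including at $\epsilon=0$ and at $\rho\in\{0,1\}$.

The derivative $\partial_{\bar a}\mathcal L$ vanishes at $\rho=0$, and $\partial_{\bar b}\mathcal L$ and $\partial_\tau\mathcal L$ vanish at $\rho=1$. Hence the map

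$$
\Big(\frac{\partial_{\bar a}\mathcal L}\rho,\ \frac{\partial_{\bar b}\mathcal L}{1-\rho},\ \frac{\partial_\tau\mathcal L}{1-\rho}\Big)
$$

is smooth as well. At $\epsilon=0$ it equals

$$
\Big(\bar a-\frac\mu2,\ \ \bar b\Big(1-\frac\tau4\Big),\ \ \frac1{\delta\tau^2}-\frac{\bar b^2}8\Big),
$$

which has a nondegenerate zero at $(\bar a,\bar b,\tau)=(\mu/2,(2\delta)^{-1/2},4)$. The implicit function theorem gives a smooth branch of zeros for small $\epsilon$, uniformly over $\rho\in[0,1]$ and $\delta\in[1,3/\mu^2]$.

For $0<\rho<1$, this branch solves (5). Indeed, its $\beta$ attains the supremum, by concavity in $1/\beta$. With that $\beta$ frozen, we obtain a smooth minorant of the convex function $D+\lambda(a^2+b^2)/2$ that touches it at the branch point with zero gradient. That point is therefore a global minimum. By continuity at the endpoints, $\Lambda=\lambda(\psi_\delta(\rho)-\log2)$ is smooth in $(\rho,\delta,\epsilon)$ on the whole range.

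At $\epsilon=0$ we have $\Lambda=-\rho\mu^2/8-(1-\rho)/(4\delta)$. By stationarity, $\partial_\epsilon\Lambda=\partial_\epsilon\mathcal L$. Tilting $G'$ by $e^{2N}$ shifts $N$ by $(1-\rho)/\delta$, so

$$
8\,\partial_\epsilon\Lambda\big|_{\epsilon=0}=\mathbb E\Big(N+\frac{1-\rho}\delta\Big)^2=\frac{\mu^2\rho}4+\frac{1-\rho}{2\delta}+\frac{\mu^2\rho(1-\rho)}\delta+\frac{(1-\rho)^2}{\delta^2}.
$$

Consequently, uniformly on the range,

$$
\partial_\rho\Lambda=\frac1{4\delta}-\frac{\mu^2}8+O(\epsilon),\qquad
\partial_\rho^2\Lambda=\frac\epsilon{4\delta}\Big(\frac1\delta-\mu^2\Big)+O(\epsilon^2).
$$

The first formula shows that $\delta^\star\to2/\mu^2$, and that $\mathcal M_\delta=\{0\}$ for $1\le\delta\le3/(2\mu^2)$. The second shows that $\psi_\delta$ is strictly concave for $3/(2\mu^2)\le\delta\le3/\mu^2$, so that $\mathcal M_\delta\subseteq\{0,1\}$ there. Theorem 2 excludes $1$ when $\delta<\delta^\star$ and covers $\delta<1$. ∎

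### B.4. Proof of Theorem 4

(a) All estimates are uniform in $\rho,\rho_0\in[0,1]$, with constants depending only on $\sigma$. Let $\zeta$ be the exponential term in (9), and let $R=(1-\rho)/\delta$.

Write $\ell(t)=1-t+(t-1)_+$. With the linear loss $1-t$ in (6), the optimal choices are $u=\sqrt{2R}$, $a_0=\mu\sqrt\rho/\lambda$ and $b_0=\sqrt{2R}/\lambda$. The optimal value is

$$
\psi_{\rm lin}(\rho)=1-\frac{\rho\mu^2+2R}{2\lambda}=1-\frac{\mu^2}{2\lambda}-\frac{\zeta(1-\rho)}\lambda.
$$

We show that

$$
E(\rho):=\psi_\delta(\rho)-\psi_{\rm lin}(\rho)=\exp\Big(-\frac{\lambda^2}{2\mu^2}+\lambda(1-\rho)+O(\log\lambda)\Big). \tag{19}
$$

Let $M=aU_\rho+bG'+\lambda b^2$ and $s=\sqrt{a^2+b^2}$. If $(a,b)$ is within $\lambda^{-4}$ of $(a_0,b_0)$, then $s\sim\mu/\lambda$ and

$$
\frac{1-\lambda b^2}s=\frac\lambda\mu-\mu(1-\rho)+O(1/\lambda).
$$

By (2) and the Gaussian tail estimates, both $\mathbb E(M-1)_+$ and $\mathbb P(M>1+\lambda^{-2})$ then have the form of the right side of (19).

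Using $(a_0,b_0)$ and $u=\sqrt{2R}=\lambda b_0$ in (6) gives $E(\rho)\le\mathbb E(M-1)_+$. This is the upper bound in (19).

For the lower bound, let $(a,b)$ be optimal for the hinge loss. Since $\ell(t)\ge1-t$, we have $E(\rho)\ge\frac\lambda2\|(a,b)-(a_0,b_0)\|^2$. So $(a,b)$ is within $\lambda^{-4}$ of $(a_0,b_0)$ for large $\lambda$. A Gaussian change of mean gives

$$
\ell_{b,\lambda}(t)=1-t-\frac{\lambda b^2}2-\frac1\lambda\log\mathbb Ee^{-\lambda(t+bG'+\lambda b^2-1)_+}.
$$

Take $\beta=\lambda$ in (5), and use $-\log z\ge1-z$ and $\lambda a^2/2-a\mu\sqrt\rho\ge-\rho\mu^2/(2\lambda)$. We obtain

$$
E(\rho)\ge\frac1\lambda\mathbb E\big[1-e^{-\lambda(M-1)_+}\big]\ge\frac{1-e^{-1/\lambda}}\lambda\,\mathbb P(M>1+\lambda^{-2}),
$$

which completes the proof of (19).

Minimizing $\psi_\delta$ is therefore the same as minimizing

$$
g(\rho)=\rho+K(\rho)e^{\lambda(\rho_0-\rho)},\qquad\lambda^{-C_1}\le K(\rho)\le\lambda^{C_1}.
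$$

Put $\omega=(C_1+1)\log\lambda/\lambda$. If $\rho>\rho_0+2\omega$, then $g(\rho)>\rho_0+\omega+1/\lambda\ge g(\rho_0+\omega)$. If $\rho<\rho_0-2\omega$, then $g(\rho)\ge\lambda^{C_1+2}>g(\rho_0)$. This proves (a).

(b) By Theorem 2, it suffices to show that $\kappa\mu>1$. Put $t=1/r$. Equation (4) reads $\lambda/t=\mu-\mathbb E[U\mathbf 1_{U>t}]$. Hence $t\ge\lambda/\mu$, and $\mathbb E[U\mathbf 1_{U>t}]\le2\varphi(t)=o(\mu)$ as $\sigma\to\infty$. It follows that $t/\sigma\to z:=\lambda\sqrt{\pi/2}$. Therefore

$$
\mathbb P(U>t)\sim2\Phi(z)\bar\Phi(t),\qquad\bar\Phi\big(t\sqrt{1+\sigma^{-2}}\big)\sim e^{-z^2/2}\bar\Phi(t).
$$

Substituting in (8) gives

$$
\kappa^2\mu^2-1=2\bar\Phi(t)\big(e^{-z^2/2}-\Phi(z)+o(1)\big).
$$

For $\lambda\le1/2$, we have $\Phi(z)\le(1+\lambda)/2\le3/4$ and $e^{-z^2/2}\ge1-\pi/16>3/4$. ∎

## Appendix C. Proof of Theorem 5

By symmetry, assume that $w^\star\ge0$. Let $P=I-w^\star w^{\star\top}$ and $H=\mathbb E\nabla^2F_n(rw^\star)$. Then $H=hP+h_0w^\star w^{\star\top}$ for a constant $h_0\ge\lambda$.

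### C.1. Curvature near the truth

**Lemma 3.** *For each $\eta\in(0,1)$ there is $\epsilon>0$ such that the following holds w.h.p. For every $S\supseteq S^\star$ with $|S|\le(1+\epsilon)k$, and every $w$ supported on $S$ with $\|w-rw^\star\|\le\epsilon$,*

$$
\|(\nabla^2F_n(w)-H)_{S,S}\|\le\eta.
$$

*Proof.* There are at most $e^{\epsilon n/\delta+o(n)}$ sets $S$. For a fixed unit vector $v$, the variable $\ell''(rU)(\xi^\top v)^2$ lies between $0$ and $(x^\top v)^2$. By Bernstein's inequality, its empirical mean deviates by more than $\eta/4$ with probability at most $2e^{-c\eta^2n}$. A $1/4$-net of the unit sphere of $\mathbb R^S$ has $e^{o(n)}$ points. For small $\epsilon$, a union bound therefore gives the claim at $w=rw^\star$, with $\eta/2$ in place of $\eta$.

Now let $d=w-rw^\star$. By (10), at most $C\epsilon n$ indices satisfy $|\xi_i^\top d|>\sqrt\epsilon$. Since $\ell''$ is 1-Lipschitz, the other indices change the Hessian by at most $C\sqrt\epsilon$. The exceptional indices change it by at most $\|X'\|^2/n$, where $X'$ is a submatrix of $X$ with at most $C\epsilon n$ rows and with columns $S$. The Gaussian norm bound and a union bound over these submatrices give $\|X'\|^2/n\le C\epsilon\log(1/\epsilon)$. Take $\epsilon$ small. ∎

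### C.2. Comparing a support with the truth

Let $w^0$ minimize $F_n$ over vectors supported on $S^\star$, and let $g^0$ be the restriction of $\nabla F_n(rw^\star)$ to $S^\star$. By (4), $w^{\star\top}g^0=O_{\mathbb P}(n^{-1/2})$. Conditionally on the margins $U_i$, the vector $Pg^0$ is isotropic Gaussian in dimension $k-1$, and $\|Pg^0\|=(1+o_{\mathbb P}(1))\nu\sqrt{k/n}$.

Strong convexity gives $\|w^0-rw^\star\|\le\|g^0\|/\lambda=o_{\mathbb P}(1)$. Lemma 3 then yields $w^0-rw^\star=-H^{-1}g^0+o_{\mathbb P}(\|g^0\|)$, so

$$
\|Pw^0\|=(1+o_{\mathbb P}(1))\frac\nu h\sqrt{\frac kn}.
$$

By rotational invariance, the direction of $Pw^0$ is that of a standard Gaussian vector in $\mathbb R^{S^\star}$ with its coordinate mean subtracted. After division by $\sqrt{2\log k}$, the set of values of $k$ independent standard normals converges in probability to $[-1,1]$ in Hausdorff distance. With $\omega=\sqrt{2/(\delta(1-\theta))}$, it follows that

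$$
\sqrt k\,h\min_{j\in S^\star}|w^0_j|\to\big(rh-\nu\omega\sqrt\theta\big)_+ \tag{20}
$$

in probability.

The gradient $g=\nabla F_n(w^0)$ vanishes on $S^\star$. Conditionally on the columns in $S^\star$, its other entries are independent centered normals with variance $n^{-2}\sum_i\ell'(\xi_i^\top w^0)^2=(\nu^2+o_{\mathbb P}(1))/n$. Hence, in probability,

$$
\sqrt k\,\|g\|_\infty\to\nu\omega. \tag{21}
$$

Put $\delta_1=2\kappa^2(1+\sqrt\theta)/(1-\sqrt\theta)$. The limit in (20) is larger than the limit in (21) if $\delta>\delta_1$, and smaller if $\delta<\delta_1$.

*Sufficiency.* Let $\delta>\max\{\delta^\star,\delta_1\}$. Suppose that $\hat w$ misses a set $T$ of $m\ge1$ true features. It then contains at most $m$ false ones, and $m=o_{\mathbb P}(k)$ by Theorems 1 and 2.

Put $d=\hat w-w^0$. Strong convexity gives $\frac\lambda2\|d\|^2\le-g^\top d\le\sqrt m\,\|g\|_\infty\|d\|$, so $\|d\|=o_{\mathbb P}(1)$. By Lemma 3,

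$$
0\ge F_n(\hat w)-F_n(w^0)\ge g^\top d+\tfrac12(1-o_{\mathbb P}(1))\,d^\top Hd. \tag{22}
$$

The matrix $H$ does not couple true and false coordinates. The false ones contribute at least $-(1+o_{\mathbb P}(1))m\|g\|_\infty^2/(2h)$ to the right side of (22). For the true ones, Cauchy–Schwarz gives

$$
d_{S^\star}^\top Hd_{S^\star}\ge\frac{\|d_T\|^4}{d_T^\top H^{-1}d_T}\ge\frac{\|d_T\|^2}{1/h+m/(\lambda k)}.
$$

Since $d_T=-w^0_T$, the right side of (22) is at least

$$
\frac m{2h}\Big((1-o_{\mathbb P}(1))\,h^2\min_{j\in S^\star}|w^0_j|^2-(1+o_{\mathbb P}(1))\|g\|_\infty^2\Big).
$$

By (20) and (21), this is positive w.h.p., a contradiction. So w.h.p. $\hat w$ contains all $k$ true features, and hence no others.

*Necessity.* If $\delta<\delta^\star$, apply Theorems 1 and 2. If $\delta<\delta_1$, let $j$ attain the minimum in (20) and let $l$ attain the maximum in (21). With $e_j,e_l$ the coordinate vectors, $w=w^0-w^0_je_j-(g_l/h)e_l$ is $k$-sparse. Lemma 3 gives

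$$
F_n(w)-F_n(w^0)=\frac{h^2|w^0_j|^2-g_l^2}{2h}+o_{\mathbb P}(1/k),
$$

which is negative w.h.p. In that case no vector supported on $S^\star$ solves (1). ∎

## References

Bertsimas D, Pauphilet J, Van Parys B (2017) Sparse classification: A scalable discrete optimization perspective. arXiv:1710.01352.

Bertsimas D, Van Parys B (2020) Sparse high-dimensional regression: Exact scalable algorithms and phase transitions. *Ann. Statist.* 48(1):300–323.

Boué M, Dupuis P (1998) A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26(4):1641–1659.

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dedieu A, Hazimeh H, Mazumder R (2021) Learning sparse classifiers: Continuous and mixed integer optimization perspectives. *J. Mach. Learn. Res.* 22.

Fan J, Zhou WX (2016) Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.* 17.

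Gamarnik D, Zadik I (2017) High dimensional regression with binary coefficients: Estimating squared error and a phase transition. *Conference on Learning Theory*.

Genovese CR, Jin J, Wasserman L, Yao Z (2012) A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* 13.

Gross L (1975) Logarithmic Sobolev inequalities. *Amer. J. Math.* 97(4):1061–1083.

Luneau C, Barbier J, Macris N (2020) Information theoretic limits of learning a sparse rule. *Advances in Neural Information Processing Systems* 33.

Mazumdar A, Sangwan N (2025) Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008.

Montanari A, Zhou K (2024) Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv preprint.

Niles-Weed J, Zadik I (2021) It was "all" for "nothing": Sharp phase transitions for noiseless discrete channels. *Conference on Learning Theory*.

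Reeves G, Xu J, Zadik I (2019) The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Roy S, Tewari A, Zhu Z (2023) Understanding best subset selection: A tale of two c(omplex)ities. arXiv:2301.06259.

Scarlett J, Cevher V (2017) Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inform. Theory* 63(1):593–620.

Venkataramanan R, Sarkar T, Tatikonda S (2014) Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60(6):3265–3278.
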